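# Replicated Indexes with Optimal Access Cost for Constrained Vector Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained vector search returns the $k$ nearest items that can be assigned to their categories within given capacities. Zhang, Li, Zheng and Sun recently studied when such a search should stop, but no stopping rule is exact before the search has reached every answer item. We ask how early that moment can come if the items are stored in several ordinary nearest-neighbor indexes, and how many copies of each item this takes. We determine the trade-off. With $s$ categories per item and $r$ copies, for fixed $r$, $s$ and risk, the optimal number of index accesses is
$$\Theta\big(k^{\lceil s/r\rceil+1}\big)\ \text{ for } r\le s,\qquad \Theta\big(k^{1+1/\lfloor r/s\rfloor}\big)\ \text{ for } r\ge s .$$
Hashing projections of the category list attains this cost. The lower bound covers every layout and every adaptive search, even if both are tuned to the query distribution and the stopping rule is clairvoyant. A high average recall costs only $\Theta(k^{\lceil s/r\rceil})$, so exactness is polynomially more expensive than recall. Without a limit on categories per item, the optimum is $2^{k/r+o(k)}$, and order $k/\log k$ copies are necessary and sufficient for polynomial cost.

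## I. Introduction

A constrained $k$-nearest-neighbor ($k$-NN) query limits how much of its answer one category may fill. In the formulation of Zhang et al. [1], an item carries several categories and occupies a slot in just one of them. The answer is built greedily in order of distance. A search holds it from its *completion time* onward, the first moment at which all answer items have been visited.

The constraint can postpone completion considerably. Once a few categories are saturated, any number of nearby items may be useless, and a single index lists them all before it reaches the next answer item. On the Amazon data of [1], the calibrated rule spends 4,155 visits on constrained queries and 897 on plain ones. A natural remedy is to index subsets of the items separately and to abandon a subset when it becomes useless. Indexing each item under each of its categories is expensive, however: items in the four datasets of [1] carry up to 2, 10, 21 and 296 categories. We therefore ask for the earliest completion that a given number of copies allows.

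This question poses three challenges. First, an item can enter the answer through any one of its categories, so its few copies must protect all of them. Second, layouts can be arbitrary, and a search can reserve fine indexes for the places where coarse ones fail. Third, exactness depends on per-item miss probabilities of order $1/k$. A lower bound must control such rare events for queries drawn independently of the layout.

Existing work does not resolve these challenges. The optimality-gap bound of [1] keeps the traversal fixed. The diverse-search structures of [2], [3] change the inside of the index. Chen et al. [4] use black-box indexes, for one category per item. We know of no earlier trade-off between copies and accesses for the assignment constraint.

Our key idea is that every layout resembles a choice of projections. For a constant fraction of the items, each copy protects a fixed set of positions in the category list. A copy that protects many positions separates the items finely, so each access to it covers few of them. A counting argument finds a poorly protected position, and a planted second-moment argument shows that a random query hides an answer item there.

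Our contributions are as follows.

- We give a layout that is independent of embeddings and capacities, with a risk guarantee for every query (Theorem 1).
- We prove that no layout and search improve on it by more than a constant factor, for every fixed number of copies and categories per item (Theorem 2). This is the main result.
- We determine the corresponding costs for average recall and for unrestricted category sets (Theorems 3 and 4), and show that general matroids admit no such bounds (Proposition 1).

## II. Related Work

*a) Early termination for vector search.* LAET [5] and DARTH [6] learn when a search has reached a recall target. CaST [1] controls the probability of an inexact answer and bounds its own cost against a monotone class of rules. We bound the completion time itself, which limits all stopping rules at once.

*b) Diverse and filtered search.* Diversity has been built into hash tables [2] and graphs [3]. The closest work is the color bucketing of Chen et al. [4], designed to get past a quadratic dependence on $k$. For $s=1$ our layout follows that idea, and we claim only the lower bound. It shows that in our model one copy cannot beat $k^2$, and no constant number of copies reaches $O(k)$. Collections of indexes also serve window filters [7], where the excluded items are known when the query arrives.

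*c) Redundancy and access cost.* Our operations are the sorted and random accesses of Fagin et al. [8]. Indexability theory [9] trades storage redundancy against block reads. Exclusive set systems [10], [11] cover the complement of every small revoked set with few stored sets. Here the revoked set is random, and an item is excluded only when all of its categories are revoked.

*d) Hashing and planting.* The upper bound combines independent hash functions, as in Bloom filters [12], with split keys, as in multi-index hashing [13]. The lower bound borrows the use of a maximal dense part followed by a planted second moment from work on the spread lemma [14], [15]. No theorem from these works is needed.

## III. Problem Formulation

### A. Constrained nearest neighbors

There are $N$ items, and item $v$ has a unit embedding $x_v$ and a set of categories $c(v)$. A query $q$ orders the items by $1-\langle q,x_v\rangle$ and breaks ties by index. Each category has a positive integer capacity. A set is *feasible* if each of its items can be assigned to one of its own categories within the capacities.

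The procedure $\mathrm{Greedy}(W)$ reads a set $W$ in the query's order and keeps every item that preserves feasibility, until it has $k$. The exact answer $S^\star$ is its output on all items, and we assume $|S^\star|=k$. We use one consequence of the matroid structure [1, Lemma 2]:
$$S^\star\cap W\subseteq\mathrm{Greedy}(W)\quad\text{for every }W. \tag{1}$$

### B. Layouts and cost

**Definition 1 (Layout and search).** A *layout* is a family of item sets, called *shards*, fixed before the query. Its *size* is the sum of their cardinalities. A *search* learns about the query through two kinds of *access*, chosen adaptively. It may request the next item of a shard in the query's order, together with its distance. It may also request the distance of a named item. Either access *visits* the item.

Each shard is thus an exact black-box index. Layout and search may be randomized, and may depend on all embeddings, all categories and the query distribution. The search returns $\mathrm{Greedy}$ of the visited items.

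The *completion time* $X$ is the number of accesses after which all of $S^\star$ has been visited. By (1), stopping after $t$ accesses is exact if and only if $t\ge X$. The *risk* is the probability of an inexact answer, and the *recall* is the visited fraction of $S^\star$.

### C. The exponent

For positive integers $r$ and $s$, put
$$p=\lceil s/r\rceil,\qquad M=\max\{1,\lfloor r/s\rfloor\},\qquad \tau=p+1/M .$$
We show that the optimal cost has order $k^\tau$. Table I lists small cases. The Amazon data of [1] has $s=2$, where a second copy saves a factor of order $k$ and a third saves only a constant.

**Table I.** The optimal exponent $\tau$.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ |
|---|---|---|---|---|---|---|
| $s=1$ | 2 | 3/2 | 4/3 | 5/4 | 6/5 | 7/6 |
| $s=2$ | 3 | 2 | 2 | 3/2 | 3/2 | 4/3 |
| $s=3$ | 4 | 3 | 2 | 2 | 2 | 3/2 |

## IV. The Structure of Projection Layouts

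### A. Hashing projections

Arbitrarily many rejected items may precede an answer item. The next lemma shows that together they carry few categories.

**Lemma 1 (Saturated categories).** *For each $v\in S^\star$ there is a set $T_v$ of fewer than $k$ categories such that $c(v)\not\subseteq T_v$, while $c(u)\subseteq T_v$ for every $u\notin S^\star$ that precedes $v$.*

Let $S$ consist of the answer items that precede $v$. Let $T_v$ consist of the categories that are full in every assignment of $S$, so $|T_v|\le|S|<k$. For $u\notin S$, the set $S\cup\{u\}$ is feasible exactly when $c(u)\not\subseteq T_v$. This holds for $v$. It fails for each earlier rejected item, which was already infeasible with a subset of $S$. ∎

Suppose that items have at most $s$ categories. Omit those with none, and write each remaining $c(v)$ as a list of length $s$, repeating entries if necessary. Choose at most $r$ sets $P_i\subseteq[s]$, called *pieces*. If $r\le s$, they partition $[s]$ into parts of size at most $p$. If $r>s$, they consist of $M$ copies of every singleton.

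For each piece, hash the entries at its positions into $B$ shards, using an independent uniformly random function. Algorithm 1 searches this layout.

> **Algorithm 1. Merge and drop**
>
> 1. Request the first item of every nonempty shard, and set $S=\emptyset$.
> 2. Remove the nearest pending item $v$. Add it to $S$ if $S\cup\{v\}$ is feasible.
> 3. If $v\in S$, request the next item of the shard it came from. Otherwise drop that shard.
> 4. Repeat from step 2 until $|S|=k$ or nothing is pending.

**Theorem 1 (Upper bound).** *The layout stores each item at most $r$ times, and Algorithm 1 makes at most $r(B+k)$ accesses. For every query and all capacities, each answer item is missed with probability at most $(k^p/B)^M$. Hence $B=\lceil k^\tau\varepsilon^{-1/M}\rceil$ gives risk at most $\varepsilon$.*

There are at most $rB$ initial accesses, and each kept item causes at most $r$ more. Items are removed in the query's order, so $S$ is always $\mathrm{Greedy}$ of the removed items. By (1), no answer item is rejected, and the algorithm cannot keep $k$ items that all precede an answer item. Thus $v\in S^\star$ is reached whenever, in one of its shards, only answer items precede it.

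Some position in the list of $v$ holds a category outside $T_v$, and $M$ pieces contain that position. Under each of them, the non-answer items before $v$ have at most $k^p$ distinct keys, all different from the key of $v$. A collision therefore has probability at most $k^p/B$, independently over the $M$ pieces. A union bound over the answer gives the last claim. ∎

### B. A poorly protected position

The lower bound must also handle overlapping pieces that act together. For a nonempty set $b$ of piece indices, define
$$u_b=\Big|\bigcup_{i\in b}P_i\Big|,\qquad e_b=(\tau-1)|b|-u_b+1 .$$
In Section V, $e_b$ bounds the exponent of $k$ by which the copies in $b$ can reduce a miss probability. The following lemma finds a position where these exponents total at most one.

**Lemma 2 (Weak position).** *Take at most $r$ pieces, each of size less than $\tau+1$. Some $j\in[s]$ has the following property. If $\mathcal B$ is a family of disjoint subsets of $\{i:j\in P_i\}$, each containing an index $i$ with $|P_i|<\tau$, then $\sum_{b\in\mathcal B}\max\{e_b,0\}\le1$.*

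Give position $j$ the weight $W(j)=\sum_{i:j\in P_i}1/|P_i|$. The weights sum to the number of nonempty pieces, which is at most $r$.

*Case $r\ge s$.* Choose $j$ with $W(j)\le r/s<M+1$. Since $\tau\le2$, each $b$ includes a singleton piece, so it contributes at least $1+(|b|-1)/u_b$ to $W(j)$. The number $y_b=Me_b=|b|-M(u_b-1)$ is an integer. If $y_b\ge1$, then
$$|b|-1=(y_b-1)+M(u_b-1)\ge u_b\min\{y_b-1,M\}.$$
Thus $b$ contributes at least $\min\{y_b,M+1\}$, and the positive $y_b$ sum to at most $M$.

*Case $p\ge3$.* Choose $j$ with $W(j)\le r/s<1/(p-1)$. Pieces have size at most $p+1$, and $2/(p+1)\ge1/(p-1)$. So $j$ lies in at most one piece. That piece has size at least $p$, which gives $e_b\le1$.

*Case $p=2$.* Here $r<s$, $\tau=3$, and pieces have size at most three. Call a piece *small* if it has size at most two. Call $j$ *weak* if either

- it lies in no small piece, or
- it lies in exactly one small piece, that piece is a pair, and any two pieces through $j$ meet only in $j$.

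At a weak position, $\mathcal B$ has at most one member, and that member has $u_b=2|b|$ and $e_b=1$. It remains to show that a system without weak positions has at least as many pieces as positions.

We use induction on the number of positions. The claim is immediate if all weights are at least one. Otherwise take $j$ with $W(j)<1$. Since $j$ is not weak, it lies in exactly two pieces, of the form $\{j,j'\}$ and $\{j,j',j''\}$. Delete these two pieces and the positions $j,j'$, and consider a remaining position $l$.

If $l$ shared a surviving piece with $j'$, then it now lies in a singleton or in two small pieces. Otherwise its pieces are unchanged, except that $l=j''$ loses a triple that met its other pieces only in $l$. In both cases $l$ is still not weak. We removed two pieces and two positions, so the induction is complete. ∎

## V. The Lower Bound for Every Layout

The next theorem matches Theorem 1. It restricts only the total size, and it allows half a copy more.

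**Theorem 2 (Lower bound).** *For all $r,s$ there is $c_0>0$ such that the following holds for all large $k$. There are an instance with unit capacities, $s$ categories per item and $N=k^{O(s)}$, and a query distribution, for which every layout of size at most $(r+\frac12)N$ and every search satisfy*
$$\mathbb P(X\le c_0k^\tau)\le 1/4 .$$
*Consequently every stopping rule with risk at most $1/2$, even one that knows $X$, has expected cost at least $c_0k^\tau/4$.*

The query distribution will not depend on the layout. By averaging, we may therefore assume that layout and search are deterministic.

### A. Hidden needles

All our hard instances group the items into *types* of $L$ items each and use orthonormal embeddings. A query has three tiers, with inner products $2\alpha$, $\alpha$ and $0$, where $\alpha=1/(2\sqrt N)$. One extra coordinate normalizes the query. The first tier is a union of types. The second consists of a few chosen items, the *needles*, apart from any that already lie in the first.

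Fix an access budget $t$. A shard *holds* a type if it contains at least $t$ of its items. It *serves* an item if it contains the item and holds its type. The following lemma removes adaptivity.

**Lemma 3 (Hidden needles).** *Fix the first tier and all but $h$ needles. Draw these $h$ independently from a distribution $\nu$ that is uniform within each type. Suppose that any $t$ or fewer shards holding no first-tier type leave $\nu$-mass at least $\beta$ unserved. Then the probability that all $h$ needles lie outside the first tier and are visited within $t$ accesses is at most $(1-\beta+t^2/L)^h$.*

A shard that holds a first-tier type returns only first-tier items within the budget, whatever the needles are. Call an item *explored* if it has been requested by name or belongs to some other accessed shard. Reveal every needle as soon as it is explored. The revealed information determines all responses.

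Each accessed shard contains mass at most $t/L$ that it does not serve, and a named item has mass at most $1/L$. The unexplored mass $z$ thus stays at least $\beta'=\beta-t^2/L$, which we may assume is positive.

Given the revealed information, the $n$ unrevealed needles are independent draws from $\nu$ conditioned on the unexplored set. If an access lowers $z$ to $z'$, each remains unrevealed with probability $z'/z$. Hence $(1-\beta'/z)^n$ is a nonnegative martingale. It starts at $(1-\beta')^h$ and equals one when $n=0$. ∎

### B. Every layout has pieces

For Theorem 2, put $C=k^3$ and $L=\lceil k^{2\tau+1}\rceil$. The types are the vectors $x\in[C]^s$, and type $x$ carries the categories $(1,x_1),\dots,(s,x_s)$. Let $m\le k$ be an integer, chosen later to be proportional to $k$.

A *frame of direction $j$* consists of lists $T_l$, $l\ne j$, each of $m$ independent uniform values in $[C]$. A *needle* of the frame is specified by an entry of each list, a *fresh value* $\gamma\in[C]$ for position $j$, and an item of the resulting type. Entries at different places of a list count as different, even if their values agree. Let $\nu$ be the uniform distribution on needles.

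Adding a list $T_j$ of independent uniform values turns the frame into a *grid*, whose types are $T_1\times\dots\times T_s$. The *shadow* of a shard is the set of values $x_j$, taken over the types $x$ that it holds with $x_l\in T_l$ for all $l\ne j$. A shard holds a type of the grid exactly when $T_j$ meets its shadow.

List the shards that serve an item $v$ as $A_1(v),A_2(v),\dots$ in a fixed order. The next lemma extracts pieces from these arbitrary shards.

**Lemma 4 (Pieces of a layout).** *There are $a,\eta\in(0,1)$, depending only on $r,s$, with the following property. For each $t$ and each layout of size at most $(r+\frac12)N$, there are $r'\le r$ and $P_1,\dots,P_{r'}\subseteq[s]$ such that, for every $j$, a random frame of direction $j$ has a needle set $\Omega$ with $\mathbb E\,\nu(\Omega)\ge2a$ and:*

*(a) Every $v\in\Omega$ is served by exactly $r'$ shards. The shadow of $A_i(v)$ has size at most $\eta C/m$ if and only if $j\in P_i$.*

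*(b) For $v\in\Omega$ and nonempty $b\subseteq\{i:j\in P_i\}$, the cell*
$$Q_b(v)=\{v'\in\Omega: A_i(v')=A_i(v)\text{ for all }i\in b\}$$
*satisfies $\nu(Q_b(v)\mid\gamma)\le m^{1-u_b}$ for every fresh value $\gamma$.*

Draw $s$ lists of length $m$, select one entry of each uniformly, and take a uniform item $v$ of the selected type. For any $j$, forgetting the unselected entries of $T_j$ leaves a random frame of direction $j$ with a uniform needle. The item $v$ is uniform among all items, so it lies in at most $r$ shards with probability at least $a_0=1/(2r+2)$.

Put $\eta=a_0/(2rs)$. Let $P_i$ be the set of directions in which the shadow of $A_i(v)$ has size at most $\eta C/m$. The unselected entries of $T_l$ are independent of $v$ and of the other lists. For given $i$ and $l$, the probability that $l\in P_i$ and one of them falls in the shadow is therefore at most $\eta$.

With probability at least $a_0/2$, the item has at most $r$ shards and none of these events occurs. In that case:

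$(*)$ Any selection of one entry per list whose type is held by $A_i(v)$ uses the same entries as $v$ at all positions in $P_i$.

There are at most $(r+1)2^{rs}$ possibilities for $r'$ and the pieces. Fix one that occurs together with $(*)$ with probability at least $2a$, where $a=a_0/(4(r+1)2^{rs})$. Given a frame, let $\Omega$ contain the needles for which some completion of the list $T_j$ produces this event. Then $\mathbb E\,\nu(\Omega)\ge2a$. Part (a) holds because shadows in direction $j$ do not depend on $T_j$.

For (b), take two needles of one cell with the same fresh value. Applying $(*)$ to the first shows that they use the same entries at the $u_b-1$ positions of $\bigcup_{i\in b}P_i$ other than $j$. ∎

The fresh value of a needle lies in the shadow of every shard that serves it. Parts (a) and (b) therefore give
$$\nu(Q_{\{i\}}(v))\le m^{-|P_i|}\qquad\text{whenever }j\in P_i. \tag{2}$$

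### C. Planting the blocking items

Call a shard *open* for a grid if it holds none of the grid's types. The next lemma is the core of the proof.

**Lemma 5 (One grid).** *There are an integer $K$ and constants $c,\pi\in(0,1)$, depending only on $r,s$, such that the following holds for large $m$ and $t=\lfloor cm^\tau\rfloor$. Each layout of size at most $(r+\frac12)N$ has a direction $j$ for which, with probability at least $\pi$ over a grid with $|T_j|=(r+K)m$, any $t$ or fewer open shards leave needle mass at least $4/m$ unserved.*

Take the pieces of Lemma 4. Apply Lemma 2 to those of size less than $\tau+1$, and let $j$ be the resulting position. Call an index $i$

- *exposed* if $j\notin P_i$;
- *fine* if $j\in P_i$ and $|P_i|\ge\tau+1$;
- *active* otherwise.

With probability at least $a$ the frame has $\nu(\Omega)\ge a$, and we fix such a frame. Put $a_1=a/(r+1)^r$. Choose constants $D$ and $K$ with
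$$r\sqrt{2^r/D}+re^{-K\eta}\le a_1/2. \tag{3}$$
Then choose $c$ so small that $Dc\le1$, $rc\le1$ and $a_1^4/(2^{r+11}Dc)\ge5$. Put
$$g=\frac{m}{Dt}\ge\frac{m^{1-\tau}}{Dc},\qquad w_b(v)=m\,\nu(Q_b(v)).$$

*Step 1: grouping the copies.* For each $v\in\Omega$, we build a family $\mathcal B$ of disjoint blocks of active indices, starting from the empty family. A move merges any subfamily and at most one unused active index into a single nonempty block. We make moves as long as one strictly increases $\prod_{b\in\mathcal B}w_b(v)g^{-|b|}$.

A new block has a factor larger than the product of the factors it replaces. By induction, every block satisfies
$$w_b(v)>g^{|b|}. \tag{4}$$
Every block also contains an index $i$ that entered as a block of its own. For this index, (2) and (4) give $m^{1-|P_i|}>g\ge m^{1-\tau}$, so $|P_i|<\tau$. Lemma 2 thus applies to $\mathcal B$.

At termination, for every subfamily $\mathcal I\subseteq\mathcal B$ with union $I$ and every unused active index $i$,
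$$w_I(v)\le\prod_{b\in\mathcal I}w_b(v)\ \ (\mathcal I\ne\emptyset),\qquad w_{I\cup\{i\}}(v)\le g\prod_{b\in\mathcal I}w_b(v). \tag{5}$$
There are at most $(r+1)^r$ possible families. Fix one that is shared by a set $\Omega'\subseteq\Omega$ of mass at least $a_1$. Cells are still taken within $\Omega$.

*Step 2: generating the missing list.* For each $b\in\mathcal B$, draw an independent batch of $m$ needles from $\nu$ and put their fresh values into $T_j$. Fill the remaining entries, of which there are at least $Km$, independently and uniformly. The list has the required distribution, and every sampled needle has its type in the grid.

Let $n_b(v)$ count the members of batch $b$ in $Q_b(v)$. For $v\in\Omega'$, define
$$\psi(v)=\prod_{b\in\mathcal B}\frac{n_b(v)}{w_b(v)} .$$
Then $\mathbb E\,\psi(v)=1$. If $\psi(v)>0$, no shard $A_i(v)$ with $i$ in a block is open.

Two cells of the same block are equal or disjoint. Hence
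$$\mathbb E\,n_b(v)n_b(v')\le w_b(v)w_b(v')+w_b(v)\mathbf 1\{v'\in Q_b(v)\}.$$
Multiplying over the blocks, with $Q_\emptyset=\Omega$, gives
$$\mathbb E\,\psi(v)\psi(v')\le\sum_{\mathcal I\subseteq\mathcal B}\frac{\mathbf 1\{v'\in Q_I(v)\}}{\prod_{b\in\mathcal I}w_b(v)}. \tag{6}$$

Let $Z=\int_{\Omega'}\psi\,d\nu$. For an unused active index $i$, let $Z_{i,A}$ be the same integral restricted to $A_i(v)=A$. Integrate (6) first over all pairs, and then over the pairs with $A_i(v)=A_i(v')$. By (5), for $m\ge2^r$,
$$\mathbb EZ^2\le1+\frac{2^r}m\le2,\qquad \sum_A\mathbb EZ_{i,A}^2\le\frac{2^rg}m=\frac{2^r}{Dt}. \tag{7}$$

*Step 3: open shards serve little weight.* As a function of the grid, choose at most $t$ open shards that serve the largest needle mass. Let $U$ consist of the needles of $\Omega'$ that they do not serve through an exposed or active index. We bound the $\psi$-weight of $\Omega'\setminus U$ one index at a time.

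- An index in a block contributes zero.
- An unused active index contributes at most $(t\sum_AZ_{i,A}^2)^{1/2}$, by Cauchy–Schwarz. By (7), its expected contribution is at most $\sqrt{2^r/D}$.
- For an exposed index, the shadow has size more than $\eta C/m$. The filler entries of $T_j$ are independent of $\psi$ and miss it with probability at most $e^{-K\eta}$, which bounds the expected contribution.

By (3), $\mathbb E\int_U\psi\,d\nu\ge a_1/2$.

*Step 4: from weight to mass.* Let $\bar\psi=\mathbb E[\psi\mid T_j]$ and $Y=\int_U\bar\psi\,d\nu$. Since $U$ depends only on $T_j$, we have $\mathbb EY\ge a_1/2$. Also $\mathbb EY^2\le\mathbb EZ^2\le2$, so Cauchy–Schwarz gives
$$\mathbb P(Y\ge a_1/4)\ge a_1^2/32. \tag{8}$$

The batches remain independent given $T_j$. By Lemma 4(b), $\mathbb E[n_b(v)\mid T_j]$ is a sum of $m$ independent terms in $[0,m^{1-u_b}]$, with total mean $w_b(v)$. Using (4) and then Lemma 2, for large $m$,
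$$\mathbb E\,\bar\psi(v)^2\le\prod_{b\in\mathcal B}\Big(1+\frac{m^{1-u_b}}{w_b(v)}\Big)\le\prod_{b\in\mathcal B}\big(1+Dc\,m^{e_b}\big)\le1+2^rDc\,m\le2^{r+1}Dc\,m .$$
By Markov's inequality and (8), with probability at least $a_1^2/64$ we have both $Y\ge a_1/4$ and $\int_{\Omega'}\bar\psi^2d\nu\le2^{r+7}Dc\,m/a_1^2$. On this event,
$$\nu(U)\ge\frac{Y^2}{\int_{\Omega'}\bar\psi^2\,d\nu}\ge\frac{a_1^4}{2^{r+11}Dc\,m}\ge\frac5m .$$
By (2), the chosen shards serve mass at most $rt\,m^{-\tau-1}\le1/m$ of $U$ through fine indices. This proves the lemma with $\pi=aa_1^2/64$. ∎

### D. End-to-end bound

We now prove Theorem 2. Choose a constant $n$ with $(1-\pi)^n\le1/10$, and put
$$m=\Big\lfloor\frac{k}{sn(s+r+K)}\Big\rfloor .$$
A random query draws $n$ independent grids of each direction, with the list lengths of Lemma 5, and $m$ independent needles for each grid. Its first tier consists of the types of all the grids. This distribution does not depend on the layout.

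List entries and needles number at most $k$ in total. Except with probability $k^2/C=1/k$, each fresh value differs from all list entries and all other fresh values. Each needle then has a category that no other item in the first two tiers carries. The first tier contributes at most one answer item per list entry, so every needle belongs to $S^\star$.

Fix a layout and take its direction from Lemma 5. With probability at least $9/10$, one of the $n$ grids of that direction has the property stated there. Condition on all grids and on the needles of the other grids. Since $t^2/L\le1/m$, Lemma 3 bounds the probability that this grid's needles all avoid the first tier and are visited by $(1-3/m)^m\le e^{-3}$. For large $k$,
$$\mathbb P(X\le t)\le 1/k+1/10+e^{-3}\le1/4 .$$
Finally $t=\lfloor cm^\tau\rfloor\ge c_0k^\tau$ for a suitable $c_0$. A rule with risk at most $1/2$ must run beyond $t$ with probability at least $1/4$, which gives the bound on expected cost. ∎

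## VI. Recall Targets and Richer Constraints

### A. Average recall

Zhang et al. observe that high average recall leaves many answers inexact. In our model the two objectives have different exponents.

**Theorem 3 (Recall).** *For all $r,s$ there is $\rho_0<1$ such that, for each fixed $\rho\in(\rho_0,1)$, the optimal worst-case access budget for expected recall $\rho$ with $r$ copies is $\Theta(k^{\lceil s/r\rceil})$.*

For the upper bound, take $B=\lceil k^p/(1-\rho)\rceil$ in Theorem 1.

For the lower bound, use the instance and queries of Section V with $t=\lfloor am^p/(2r)\rfloor$, and apply Lemma 4. The pieces of size less than $p$ cover at most $r(p-1)<s$ positions. Let $j$ be an uncovered position, and consider one grid of direction $j$.

By (2), any $t$ shards serve mass at most $rtm^{-p}\le a/2$ of $\Omega$ through indices with $j\in P_i$. Through the other indices, open shards serve expected mass at most $re^{-K\eta}\le a/2$. The least unserved mass thus has expectation at least $a$.

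Apply Lemma 3 with $h=1$. Each of the grid's $m$ needles is an unvisited answer item with probability at least $a-o(1)$. For large $k$, the expected recall is at most $1-am/(2k)$, which is bounded away from one. ∎

### B. Unrestricted category sets

When an item may carry any number of categories, copies divide the logarithm of the cost.

**Theorem 4 (Many categories).** *Fix $\varepsilon\in(0,1/2]$. Let $t$ be the least access budget that achieves risk $\varepsilon$ on every instance and query, with each item in at most $r$ shards. Then*
$$r\log_2(kt+1)\ge k-O(\sqrt k\log k),\qquad t\le r\big(\lceil ke^{k/r}/\varepsilon\rceil+k\big).$$
*For fixed $r$, $\log_2t=k/r\pm O(\sqrt k\log k)$.*

For the upper bounds, split the categories uniformly at random into $r$ groups. For each group $G$, hash the key $c(v)\cap G$ into $B$ shards, and run Algorithm 1. For $v\in S^\star$, fix a category of $v$ outside $T_v$ and let $G$ be its group. As in Theorem 1, given the groups, $v$ is missed with probability at most $2^{|T_v\cap G|}/B$.

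The numerator has mean at most $(1+1/r)^k\le e^{k/r}$, which gives the displayed upper bound. By Hoeffding's inequality, $|T_v\cap G|\le k/r+\sqrt{k\ln(2k/\varepsilon)}$ except with probability $\varepsilon/(2k)$. This gives the sharper upper bound for fixed $r$.

For the lower bound, put $h=\lceil\sqrt k\rceil$ and $s=\lfloor(k-h)/2\rfloor$. The types are the $s$-subsets of $k^3$ categories of unit capacity, and $L=t^2h$. A needle for a category set $T$ is a uniform item with exactly one category outside $T$. Let $\beta(T)$ be the least needle mass left unserved by at most $t$ shards that hold no type inside $T$, and let $\mathcal S(T)$ attain it.

A query takes a uniform set $T$ of $2s$ categories, puts the types inside $T$ in the first tier, and draws $h$ needles. All of them are answer items with probability $1-o(1)$. Fix a deterministic layout and search that succeed with probability at least $1/2$. If $\beta(T)>3/h$, Lemma 3 bounds the success probability by $e^{-2}+o(1)\le1/4$. Hence $\beta(T)\le3/h$ for at least a third of the sets $T$.

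Take such a set and any $x\in T$. A needle for $T\setminus\{x\}$ carries $x$ with probability at most $1/h$. Otherwise it is a needle for $T$ conditioned on avoiding $x$, an event of probability at least $1/2$. So $\beta(T\setminus\{x\})\le7/h$.

Now draw $T$, an item $v$ with $c(v)\subseteq T$, and $x\in c(v)$, all uniformly. Given $T\setminus\{x\}$, the item $v$ is a needle for that set. Hence there is a $T$ for which $\mathcal S(T\setminus\{x\})$ fails to serve $v$ with probability at most $21/h$. By Markov's inequality, at least half of the types inside this $T$ contain an item that fails for at most $42s/h$ choices of $x$.

For a shard, let its *core* be the intersection of the types inside $T$ that it holds. If a shard of $\mathcal S(T\setminus\{x\})$ serves $v$, its core contains $x$ and lies in $c(v)$. Each of the types above is therefore a union of at most $r$ cores, chosen among at most $kt$, and at most $42s/h$ further categories. Thus
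$$(kt+1)^r(k+1)^{42s/h}\ge\frac12\binom{2s}{s},$$
and taking logarithms completes the proof. ∎

### C. General matroids

The properties of the completion time in [1] need only a matroid. Our upper bounds also use Lemma 1, and some such structure is necessary.

**Proposition 1.** *For all $r,t$, there are an instance constrained by a matroid of rank $k=3$ and a query distribution such that every layout of size at most $rN$ and every search have $\mathbb P(X\le t)\le1/4$.*

Take the projective plane of prime order $z$, with $n=z^2+z+1$ points, and replace each point by a type of $L$ parallel items. The first tier is a uniform line. One needle is drawn uniformly from all items, and it is an answer item unless it lies on that line.

The events that two distinct points lie on the line are negatively correlated. By Chebyshev's inequality, the line misses a set of $y$ points with probability at most $n/(y(z+1))$. A shard holding at least $16rn/(z+1)$ types therefore holds no first-tier type with probability at most $1/(16r)$. By the size bound, the shards of this kind that avoid the first tier serve expected mass at most $1/16$.

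Any $t$ other shards serve mass at most $16rt/(z+1)$. Lemma 3 now gives
$$\mathbb P(X\le t)\le\frac1{16}+\frac{16rt}{z+1}+\frac{t^2}L+\frac{z+1}n,$$
which is at most $1/4$ for large $z$ and $L$. ∎

## VII. Conclusion

When constrained search is assembled from ordinary indexes, the numbers of copies and of categories per item determine the order of its optimal completion time. Hashing projections attains that order, and neither adaptivity, knowledge of the workload nor clairvoyant stopping improves it. For fixed $r$ and $s$, exactness costs a factor of order $k^{1/M}$ more than high average recall.

Our bounds are worst-case and asymptotic in $k$, and we report no experiments. They count accesses to exact black-box indexes, so they do not limit methods that alter an index internally or add coordinates to the embeddings. The optimal cost when the risk vanishes with $k$ remains open.
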